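# Dueling Bandits with General Tournament Solutions: A Short Proof of the UCB-TS Regret Bound, with a Rounding Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramamohan, Rajkumar and Agarwal (2016) gave an O(log T) anytime regret bound for the dueling bandit algorithm UCB-TS. It covers every tournament solution, every exploration parameter α > 1/2, and every selection procedure obeying two safety conditions. We give a short, self-contained proof in the same generality, based on an averaging argument of Robbins. Our bound has the same logarithmic term, a smaller burn-in constant, and one extra comparison per pair of arms. The extra comparison repairs an off-by-one error: for every α > 1, the published inequality has counterexamples once there are enough arms. We recover the published inequality exactly if α ≤ 1, or if distinct arms are compared only while unresolved (as in all four of the original procedures), or if all preference probabilities lie in [0.03, 0.97].

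## 1 Introduction

In a dueling bandit problem, a learner repeatedly chooses two of K arms and sees which one wins a noisy comparison [1]. Anytime logarithmic regret bounds were obtained for Condorcet winners by Zoghi et al. [2], and later for Copeland winners [3]. Ramamohan, Rajkumar and Agarwal [4] treated arbitrary tournament solutions through one template, UCB-TS; see [5] for a survey. Their main result, Theorem 8, bounds its regret for any safe selection procedure. Their guarantees for the top cycle, uncovered set, Banks set and Copeland set are all instances of it.

The probabilistic content of that theorem is that all upper confidence bounds (UCBs) are likely to be valid after a burn-in period. In [4] this is imported from [2, Lemma 1]. The proof there tracks the random times at which a pair is compared, splits the failure event around the end of the burn-in, applies Hoeffding's inequality at each sample size, and estimates the resulting series. The most economical version we know is that of Saha and Gaillard [6], which follows the same route and has the same constant.

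We instead compare each coin with a coin of uniformly random bias. This handles all sample sizes n at once, at the price of a factor n + 1. On trial t that factor is at most t, and the burn-in can be read off from $t\cdot t^{2\alpha-1}=t^{2\alpha}$. Table 1 compares the two arguments.

| Step | Proof in [4], with [2] | This paper |
|---|---|---|
| One sample size | Hoeffding's inequality | Sign of one derivative |
| All sample sizes | Union bound split at the burn-in, then a series estimate | One average over the bias |
| Sample sizes to trials | Random comparison times | $n+1\le t$ |
| Regret | Count the plays of each pair | Same, with rounding corrected |

*Table 1: Ingredients of the two proofs.*

The tools are classical. The averaging argument is Robbins's confidence sequence for a Bernoulli parameter [7], which rests on an idea of Ville [8]; see [9] for a modern account. The derivative calculation is the usual one behind Hoeffding's bound [10]. Mixture arguments have been used for other bandit algorithms [11], and the counting step is the standard one for UCB methods [12, 2, 4]. Our contribution is to observe that Robbins's inequality fits the existing UCB-TS confidence radius, and to identify and repair the rounding error.

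**Organization.** Section 2 fixes the setting, and Section 3 states the regret bound. Section 4 relates it to the published inequality. The entire proof of the regret bound is in Appendix A. The later appendices concern only rounding and indexing.

## 2 Preferences, Tournament Solutions, and Regret

Let $K\ge2$. Write $\mathcal P_K$ for the set of matrices $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$ for all $i,j$, and with $\Delta^{\mathbf P}_{ij}=|P_{ij}-\frac12|>0$ for $i\ne j$. Such a matrix induces a tournament, in which $i$ beats $j$ when $P_{ij}>\frac12$. A *tournament solution* $\mathbf S$ assigns to $\mathbf P$ a nonempty set $\mathbf S(\mathbf P)\subseteq[K]$ that depends only on this tournament.

On trial $t$ the learner picks $(i_t,j_t)$, possibly with $i_t=j_t$. Given the past, $i_t$ wins with probability $P_{i_tj_t}$.

**Definition 1 (Regret).** A *regret measure* for $\mathbf S$ and $\mathbf P$ is a function $r$ on $[K]\times[K]$ that is normalized ($0\le r\le1$), symmetric, and proper (zero on $\mathbf S(\mathbf P)\times\mathbf S(\mathbf P)$). The cumulative regret is $\mathcal R_T=\sum_{t=1}^T r(i_t,j_t)$.

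The pairs of distinct arms that can incur regret form the set
$$\mathcal B=\{(i,j): i<j,\ (i,j)\notin\mathbf S(\mathbf P)\times\mathbf S(\mathbf P)\}.$$

## 3 UCB-TS: Safety Conditions and Regret Bound

We take the algorithm and its hypotheses in the form used by the proofs in the supplement of [4]. Let $N^t_{ij}$ be the number of comparisons of $i$ with $j$ before trial $t$, and let $W^t_{ij}$ be the number of these won by $i$. Put $U^t_{ii}=\frac12$. For $i\ne j$, put $U^t_{ij}=1$ if $N^t_{ij}=0$, and otherwise
$$U^t_{ij}=\frac{W^t_{ij}}{N^t_{ij}}+\sqrt{\frac{\alpha\ln t}{N^t_{ij}}}.$$
On trial $t$, UCB-TS passes $\mathbf U^t$ to a possibly randomized *selection procedure* and plays the pair returned. All our results also hold with $\ln(t-1)$ in the radius (Appendix D).

**Definition 2 (Safety conditions [4]).** A selection procedure is *safe* for $\mathbf S$ if the following hold whenever $\mathbf P\in\mathcal P_K$, $\mathbf P\le\mathbf U$ entrywise, and $(i,j)$ is a possible output on input $\mathbf U$.

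- *Identical arms:* if $i=j$, then $i\in\mathbf S(\mathbf P)$.
- *Distinct arms:* if $i\neq j$, then both arms lie in $\mathbf S(\mathbf P)$, or $U_{ij}+U_{ji}\ge1+\Delta^{\mathbf P}_{ij}$.

**Theorem 3 (Regret bound for UCB-TS).** *Let $\mathbf S$ be a tournament solution, $\mathbf P\in\mathcal P_K$, $r$ a regret measure, $\alpha>\frac12$ and $\delta\in(0,1]$. Put $C_0=(K^2/\delta)^{1/(2\alpha-1)}$. If the selection procedure is safe for $\mathbf S$, then with probability at least $1-\delta$, for all $T\ge1$,*
$$\mathcal R_T\le C_0+\sum_{(i,j)\in\mathcal B}\left(1+\frac{4\alpha\ln T}{(\Delta^{\mathbf P}_{ij})^2}\right)r(i,j).\tag{1}$$

## 4 The Published Form of the Bound

The inequality of [4, Theorem 8] is
$$\mathcal R_T\le C+4\alpha\ln T\sum_{(i,j)\in\mathcal B}\frac{r(i,j)}{(\Delta^{\mathbf P}_{ij})^2},\qquad C=\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\right)^{1/(2\alpha-1)}.\tag{2}$$
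Here $C>C_0$, but the "1 +" of (1) is missing. Safety limits the count of a pair *before* it is played, whereas Appendix A of [4] applies that limit to a count that includes the current trial.

### 4.1 Cases in Which It Holds

Following [4], call distinct arms $i,j$ *unresolved* under $\mathbf U$ if $U_{ij}\ge\frac12$ and $U_{ji}\ge\frac12$.

**Theorem 4 (Recovering the published bound).** *Assume the hypotheses of Theorem 3 and at least one of the following:*

- *(a) $\alpha\le1$;*
- *(b) the procedure returns distinct arms only when they are unresolved;*
- *(c) every entry of $\mathbf P$ lies in $[0.03,0.97]$.*

*Then with probability at least $1-\delta$, inequality (2) holds for all $T\ge1$. In cases (b) and (c), it holds with $C_0$ in place of $C$.*

The four procedures of [4] satisfy (b); this is how their distinct-arms condition is verified in Theorems 9, 11, 13 and 19 there. The published guarantees for the top cycle, uncovered set, Banks set and Copeland set therefore stand for every $\alpha>\frac12$.

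### 4.2 A Case in Which It Fails

Inequality (2) is false without some additional hypothesis.

**Theorem 5 (The correction is needed).** *Let $\alpha>1$ and $\delta\in(0,1)$, and let $K$ be sufficiently large. There are a procedure that is safe for the top cycle, a matrix $\mathbf P\in\mathcal P_K$, and a regret measure such that, for infinitely many $T$, inequality (2) fails with probability one.*

## 5 Conclusion

The regret analysis of UCB-TS needs only one elementary fact about a single coin, followed by a count. The count includes one comparison per pair that the published bound omits. This term cannot be dropped for arbitrary safe procedures, but it can for those proposed in [4].

## A Proof of Theorem 3

The only lemma concerns a single coin, and we prove it in full.

**Lemma 6 (After Robbins [7]).** *Let $\hat p_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli($p$) sequence, and let $\varepsilon>0$. With probability at least $1-\varepsilon$,*
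$$e^{2n(\hat p_n-p)^2}\le\frac{n+1}{\varepsilon}\qquad\text{for all }n\ge1.$$

PROOF. For a binary word $x$ of length $n\ge1$ with $w$ ones, let $\mu_q(x)=q^w(1-q)^{n-w}$ be the probability that a Bernoulli($q$) sequence begins with $x$. The function $q\mapsto\mu_q(x)\,e^{2n(w/n-q)^2}$ is largest on $[0,1]$ at $q=w/n$, because its logarithmic derivative is $(w-nq)\big(\frac1{q(1-q)}-4\big)$ and the second factor is nonnegative. Hence
$$\mu_p(x)\,e^{2n(w/n-p)^2}\ \le\ \mu_{w/n}(x)\ \le\ \binom nw^{-1}=\ (n+1)\int_0^1\mu_q(x)\,dq.$$
The second inequality says that a binomial probability is at most 1, and the equality is the beta integral. So every word that violates the lemma's inequality has $\mu_p(x)\le\varepsilon\int_0^1\mu_q(x)\,dq$.

Let $F$ be the set of violating words with no shorter violating prefix. A sequence begins with at most one word of $F$, so the probability of a violation is
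$$\sum_{x\in F}\mu_p(x)\le\varepsilon\int_0^1\sum_{x\in F}\mu_q(x)\,dq\le\varepsilon.\qquad\square$$

PROOF OF THEOREM 3. For each pair $i<j$, draw in advance an independent i.i.d. Bernoulli($P_{ij}$) sequence, whose $n$th term decides the $n$th comparison of that pair. Apply Lemma 6 to each sequence with $\varepsilon=2\delta/K^2$. With probability at least $1-\delta$, its conclusion holds for all $\binom K2$ sequences. We work on this event.

Let $t\ge C_0$, let $i\ne j$, and suppose $n=N^t_{ij}\ge1$. Since $n+1\le t$ and $K^2/\delta\le t^{2\alpha-1}$,
$$\exp\Big(2n\big(W^t_{ij}/n-P_{ij}\big)^2\Big)\le\frac{(n+1)K^2}{2\delta}\le\tfrac12\,t^{2\alpha}.\tag{3}$$
Taking logarithms gives $P_{ij}\le U^t_{ij}$. The same is true of diagonal entries and unplayed pairs, so $\mathbf P\le\mathbf U^t$ for all $t\ge C_0$.

The trials $t<C_0$ cost at most $C_0$ in total. Consider a trial $t\in[C_0,T]$ with nonzero regret. By properness and the identical-arms condition, it compares a pair $(i,j)\in\mathcal B$, in some order. By the distinct-arms condition, $n=N^t_{ij}$ is either zero or satisfies
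$$1+\Delta^{\mathbf P}_{ij}\le U^t_{ij}+U^t_{ji}=1+2\sqrt{\frac{\alpha\ln t}{n}}.$$
In both cases $0\le n\le4\alpha\ln T/(\Delta^{\mathbf P}_{ij})^2$. Each comparison increases $n$ by one, so this pair accounts for at most $1+4\alpha\ln T/(\Delta^{\mathbf P}_{ij})^2$ such trials. Each costs $r(i,j)$, and summing over $\mathcal B$ gives (1). $\square$

## B Proof of Theorem 4

PROOF. In case (a), we have $\frac1{2\alpha-1}\ge1$ and $\frac{4\alpha-1}{2\alpha-1}>2$. Thus $C\ge2C_0\ge C_0+K^2$, and (1) implies (2).

For (b) and (c), we may assume $T\ge2$, since $\mathcal R_1\le1\le C_0$. Return to the trial $t$ in the last paragraph of Appendix A. Write $\Delta=\Delta^{\mathbf P}_{ij}$, and name the two arms so that $P_{ij}=\frac12-\Delta$. To remove the "1 +" from the count, it suffices to show
$$(n+1)\Delta^2\le4\alpha\ln T.\tag{4}$$
This is clear for $n=0$, so let $n\ge1$.

Suppose first that $U^t_{ij}\ge\frac12$, as is always true in case (b). Then $\Delta\le U^t_{ij}-P_{ij}$. By $(a+b)^2\le2a^2+2b^2$ and (3),
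$$n\Delta^2\le2n\big(W^t_{ij}/n-P_{ij}\big)^2+2\alpha\ln t\le4\alpha\ln t-\ln2.$$
Since $\Delta^2\le\frac14<\ln2$, this gives (4).

It remains to treat $U^t_{ij}<\frac12$ in case (c). Raise $P_{ji}$ to $\min(U^t_{ji},1)$, and lower $P_{ij}$ to match. The new matrix has the same tournament and is still at most $\mathbf U^t$. Safety for this matrix gives
$$U^t_{ij}+U^t_{ji}\ge\tfrac12+\min(U^t_{ji},1).$$
As $U^t_{ij}<\frac12$, the minimum must be 1, and therefore $n\le16\alpha\ln t$. Also $2\alpha\ln t\ge\ln(K^2/\delta)>1$, so $n+1\le18\alpha\ln t$. Now (4) follows from $18\Delta^2\le18(0.47)^2<4$. $\square$

## C Proof of Theorem 5

PROOF. Since $\alpha>1$, we have $C=o(K^2)$. Take $K$ large enough that $M=\binom K2>C$. The top cycle is the smallest nonempty set of arms each of which beats every arm outside the set. Let the procedure use the first applicable rule below.

1. Return distinct arms with $U_{ij}+U_{ji}\ge\frac32$.
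2. Return an unresolved pair.
3. Return $(a,a)$, where $a$ is in the top cycle of some $\mathbf P'\in\mathcal P_K$ with $\mathbf P'\le\mathbf U$. If there is no such matrix, take any $a$.

To check safety, let $\mathbf P\le\mathbf U$. Rule 1 is safe because $\Delta^{\mathbf P}_{ij}\le\frac12$. Under rule 2, one UCB is at least $\frac12+\Delta^{\mathbf P}_{ij}$ and the other is at least $\frac12$. Under rule 3, every pair has a UCB below $\frac12$, so $\mathbf P$ and $\mathbf P'$ have the same tournament.

Now let $P_{ij}=1$ for all $i<j$. The top cycle is $\{1\}$, all gaps equal $\frac12$, and $|\mathcal B|=M$. Let $r(1,1)=0$ and $r=1$ elsewhere. For a positive integer $m$, put
$$t_m=\lceil e^{m/(16\alpha)}\rceil,\qquad T=t_m+M(m+1).$$
On a trial $t>t_m$, any pair with $N^t_{ij}\le m$ qualifies for rule 1. So either rule 1 is used on all $M(m+1)$ trials in $(t_m,T]$, or by one of these trials every pair has been compared at least $m+1$ times. Either way, $\mathcal R_T\ge Mm+M$.

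As $m\to\infty$, we have $16\alpha\ln T=m+o(1)$, so the right side of (2) is $Mm+C+o(1)$. Since $C<M$, inequality (2) fails for all large $m$. $\square$

## D Supplement to Section 3 (Indexing)

One may instead compute the UCBs at the end of a trial, so that the radius used on trial $t$ contains $\ln s$ with $s=t-1$. Theorems 3–5 hold unchanged under this convention.

The first trial has $\mathbf P\le\mathbf U^1$ and all counts zero, so it can be counted with the trials after the burn-in. Fewer than $C_0$ trials have $1\le s<C_0$. If $s\ge C_0$, then $s\ge2$ and $n+1\le s+1\le\frac32s$, so (3) holds with right side $\frac34s^{2\alpha}$. Appendices A and B then apply with $s$ in place of $t$, and with $\ln\frac43>\frac14$ in place of $\ln2$. Appendix C applies as written, because $t>t_m$ implies $s\ge t_m$.
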